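\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amsthm, amssymb}
\usepackage[a4paper, total={6.5in, 9.6in}]{geometry}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{lem}{Lemma}

\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\IF}{\mathrm{IF}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\diff}{\mathrm{diff}}
\newcommand{\rat}{\mathrm{rat}}

\title{\textbf{Elementary limit theory for effect measures of paired event times}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract:}
Two right-censored event times of one patient can be compared through a relative treatment effect or through restricted mean survival times. \citet{munko} justify normal and randomization tests for these measures by five limit theorems. Their proofs depend on functional central limit theorems, Hadamard differentiability and the theory of randomization empirical processes.

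We prove all five theorems without these tools and without martingales. After truncation at the end of follow-up, the Kaplan--Meier weights are, up to scale, the fixed point of a linear contraction. The same linear equation gives both their rate of convergence and the expansion of the estimators. The randomization results then reduce to a product of cosines. No assumption is added: distributions and ties are arbitrary, and both event times may be censored.

\section{Introduction}

In trials of personalized cancer therapy, patients often serve as their own controls. Following \citet{vonhoff}, the time to progression under a new treatment is set against the time to progression under the preceding one. Censoring makes this comparison delicate. Building on \citet{dm}, \citet{munko} propose two solutions. The first estimates the probability that one time exceeds a multiple of the other by an Aalen--Johansen estimator. The second compares restricted mean survival times (RMSTs) by two dependent Kaplan--Meier estimators.

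The main results of that paper, its Theorems~1--5, establish asymptotic normality, the validity of studentization, and the validity of randomization within pairs. Each concerns a real-valued statistic, yet the proofs pass through weak convergence in function spaces. The purpose of the present paper is to show that this passage can be omitted. Apart from textbook calculus and limit theory for real random variables, we use only Banach's fixed-point theorem and the Dvoretzky--Kiefer--Wolfowitz inequality. In particular, no large sample property of the Nelson--Aalen, Kaplan--Meier or Aalen--Johansen estimator is taken from the literature.

Section~\ref{sec:model} introduces the model, reviews the existing methods of proof and explains our approach. Section~\ref{sec:inf} states the five theorems with their original numbering. Section~\ref{sec:disc} contains a short discussion. The complete proofs are in the appendix.

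\section{Model and Motivation}\label{sec:model}

Let $(T_{1i},T_{2i},C_{1i},C_{2i})$, $i=1,\dots,n$, be i.i.d.\ copies of $(T_1,T_2,C_1,C_2)$, where the pair of positive event times $(T_1,T_2)$ is independent of the pair of censoring times $(C_1,C_2)$. We observe $Y_{ji}=T_{ji}\wedge C_{ji}$ and $\Delta_{ji}=1\{T_{ji}\le C_{ji}\}$. The choice $C_1=\infty$ gives the model in the main text of \citet{munko}, and general $C_1$ gives the extension in their Remark~1. Let $S_j$ and $G_j$ be the survival functions of $T_j$ and $C_j$. For a function $f$, we write $f_-$ for its left limits, $\Delta f=f-f_-$ for its jumps and $\|f\|$ for its supremum norm.

There are several established routes to limit theorems in such a model.

\paragraph{Functional delta-method.}
\citet{dm} and \citet{munko} start from a functional limit theorem for Nelson--Aalen estimators and differentiate the product integral. For randomized data, they verify Donsker conditions and apply the conditional delta-method of \citet{dobler}.

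\paragraph{Martingales.}
The counting process approach \citep{abgk} represents estimation errors as stochastic integrals. \citet{akritas} combines it with identities of \citet{ej} to treat Kaplan--Meier integrals for distributions with atoms. The form of our influence function, and the moment identities in Lemma~\ref{lem:moments}, go back to these two papers.

\paragraph{Expansion of the product.}
\citet{mr} and \citet{stute} expand the product-limit estimator and control the resulting terms as U-statistics. From this tradition we keep a single second moment calculation, the projection argument of \citet{hoeffding}.

\paragraph{Exact identities.}
\citet{efron} characterized the Kaplan--Meier estimator by a self-consistency equation; see \citet{sb} for the related Volterra equations and \citet{bacak} for the associated iteration. \citet{sd} express the estimator as a weighted average. \citet{vdl} and, for Aalen--Johansen estimators, \citet{mao} deduce asymptotic linearity from exact identities. These two works are the closest to ours in spirit. Both control the remainder through a Donsker class.

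\paragraph{The present approach.}
Every estimator below is an average of bounded marks, in which an uncensored observation at time $t\le\tau$ has weight $\widehat w(t)$ and a censored one has weight zero. The weights obey one rule: \emph{$\widehat w(t)$ is the average weight of the observations at risk at time $t$.} Every risk set contains the observations that reach the horizon $\tau$, and these make up a positive fraction of the sample. Once their weight is fixed, the rule is a contraction. Hence $\widehat w$ is uniformly within $O_P(n^{-1/2})$ of its population version $w$. Summing the equation for $\widehat w-w$ over the sample then linearizes the estimator, with remainder $O_P(n^{-1})$. Expansions of this kind are classical; our contribution is the short derivation. It applies to every law of the observations that has mass at $\tau$, and so it covers randomized data as well.

\section{Statistical Inference}\label{sec:inf}

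All limits are for $n\to\infty$. Statistics may be defined arbitrarily on events whose probability tends to zero. For a randomized statistic $W_n$, the notation $W_n\xrightarrow{d^*}\N(0,1)$ means
\[
\sup_{x\in\mathbb R}\big|P(W_n\le x\mid\text{data})-\Phi(x)\big|\xrightarrow{P}0,
\]
where $\Phi$ is the standard normal distribution function. Randomization is driven by independent fair signs $\xi_1,\xi_2,\ldots\in\{-1,1\}$ that are independent of the data.

\subsection{Relative treatment effect}\label{sec:rte}

Fix a threshold $\delta>0$ and horizons $\tau_1,\tau_2$ with $\tau=\delta\tau_1\wedge\tau_2\in(0,\infty)$. Let $\check\varepsilon$ equal $1$, $2$ or $3$ according as $\delta(T_1\wedge\tau_1)$ is greater than, less than or equal to $T_2\wedge\tau_2$. With $(v_1,v_2,v_3)=(0,1,\frac12)$, the estimand is
\[
\theta=P(\check\varepsilon=2)+\tfrac12P(\check\varepsilon=3)=\E\, v_{\check\varepsilon}.
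\]
Put $\check T=\delta T_1\wedge T_2\wedge\tau$ and $\check C=\delta C_1\wedge C_2$. The competing risks data are the copies $(Z_i,\varepsilon_i)$ of $(Z,\varepsilon)=(\check T\wedge\check C,\ \check\varepsilon\,1\{\check T\le\check C\})$. Let $S(t)=P(\check T>t)$ and $y(t)=P(Z\ge t)$. The cause-specific hazards are $\mathrm dA_j(t)=P(\check T\in\mathrm dt,\check\varepsilon=j)/S_-(t)$, and $A=A_1+A_2+A_3$. Write $\widehat S$, $\widehat A_j$ and $\widehat y$ for the Kaplan--Meier estimator, the Nelson--Aalen estimators and the fraction at risk. The Aalen--Johansen estimator of $\theta$ is
\[
\widehat\theta=\int_{[0,\tau]}\widehat S_-\dd\big(\widehat A_2+\tfrac12\widehat A_3\big).
\]
With $0/0=0$, define
\begin{equation}\label{eq:sigma}
\sigma_\theta^2=\sum_{j,l=1}^3\int_{[0,\tau]}h_jh_l\,\frac{1\{j=l\}-\Delta A_l}{y}\dd A_j,
\qquad
h_j(t)=v_jS_-(t)-\frac{\int_{(t,\tau]}S_-\dd(A_2+\frac12A_3)}{1-\Delta A(t)}.
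\end{equation}
Multiplying out $h_jh_l$ gives the three-term variance formula of \citet{munko}. Their Greenwood-type estimator $\widehat\sigma_\theta^2$ is \eqref{eq:sigma} with $\widehat S,\widehat A_j,\widehat y$ in place of $S,A_j,y$.

\begin{assumption}\label{ass:rte}
$P(\delta T_1\ge\tau,T_2\ge\tau)>0$ and $P(\check C\ge\tau)>0$.
\end{assumption}

\begin{theorem}\label{thm1}
If Assumption~\ref{ass:rte} holds, then $\sqrt n(\widehat\theta-\theta)\xrightarrow{d}\N(0,\sigma_\theta^2)$.
\end{theorem}

\begin{theorem}\label{thm2}
If Assumption~\ref{ass:rte} holds and $\sigma_\theta^2>0$, then $\sqrt n(\widehat\theta-\theta)/\widehat\sigma_\theta\xrightarrow{d}\N(0,1)$.
\end{theorem}

To randomize, interchange the event types $1$ and $2$ in observation $i$ whenever $\xi_i=-1$. Let $\widetilde{\widehat\theta}$ and $\widetilde{\widehat\sigma}_\theta$ be computed from the resulting sample. Let $\widetilde\sigma_\theta^2$ be \eqref{eq:sigma} with $A_1$ and $A_2$ both replaced by $(A_1+A_2)/2$.

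\begin{theorem}\label{thm3}
If Assumption~\ref{ass:rte} holds and $\widetilde\sigma_\theta^2>0$, then $\sqrt n(\widetilde{\widehat\theta}-\frac12)/\widetilde{\widehat\sigma}_\theta\xrightarrow{d^*}\N(0,1)$ given $(Z_i,\varepsilon_i)_{i\le n}$.
\end{theorem}

Remark~\ref{rem:pos} in the appendix says exactly when the two variances are positive.

\subsection{Restricted mean survival times}\label{sec:rmst}

Now fix any $\tau\in(0,\infty)$. The RMST $\mu_j=\int_0^\tau S_j(t)\dd t$ is estimated by $\widehat\mu_j=\int_0^\tau\widehat S_j(t)\dd t$. Here $\widehat S_j$ and $\widehat G_j$ denote the Kaplan--Meier estimators of $S_j$ and $G_j$. In accordance with the definition of $\Delta_{ji}$, events leave the risk set before censorings at a tied time. Thus $\widehat S_{j-}\widehat G_{j-}$ is the fraction at risk.

\begin{assumption}\label{ass:rmst}
$P(T_j\ge\tau)>0$ and $P(C_j\ge\tau)>0$ for $j=1,2$.
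\end{assumption}

For survival functions $S$ and $G$, put $\mathrm dA=-\mathrm dS/S_-$ and
\begin{equation}\label{eq:IF}
\IF_{S,G}(z,d)=d\,b(z)-\int_{[0,z]}b\dd A,
\qquad
b(t)=\frac{\int_t^\tau S(u)\dd u}{G_-(t)S(t)}\ \ (t<\tau),\qquad b(t)=0\ \ (t\ge\tau).
\end{equation}
This is the function used by \citet{munko}, with the order of integration exchanged. Let $I_j=\IF_{S_j,G_j}(Y_j,\Delta_j)$ and
\[
\sigma_\diff^2=\Var(I_2-I_1),\qquad \sigma_\rat^2=\Var(I_2/\mu_2-I_1/\mu_1).
\]
The estimators $\widehat\sigma_\diff^2$ and $\widehat\sigma_\rat^2$ are the corresponding empirical variances, with $\widehat S_j,\widehat G_j,\widehat\mu_j$ substituted.

\begin{theorem}\label{thm4}
If Assumption~\ref{ass:rmst} holds and $\sigma_\diff^2,\sigma_\rat^2>0$, then
\[
\frac{\sqrt n\{(\widehat\mu_2-\widehat\mu_1)-(\mu_2-\mu_1)\}}{\widehat\sigma_\diff}\xrightarrow{d}\N(0,1),
\qquad
\frac{\sqrt n\{\log(\widehat\mu_2/\widehat\mu_1)-\log(\mu_2/\mu_1)\}}{\widehat\sigma_\rat}\xrightarrow{d}\N(0,1).
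\]
\end{theorem}

To randomize, interchange $(Y_{1i},\Delta_{1i})$ and $(Y_{2i},\Delta_{2i})$ whenever $\xi_i=-1$. A superscript $\pi$ marks estimators computed from this sample. With $S^\pi=(S_1+S_2)/2$ and $G^\pi=(G_1+G_2)/2$, the hypothesis of \citet{munko} is phrased in terms of
\[
\sigma_\diff^\pi=\Var\big\{\IF_{S^\pi,G^\pi}(Y_2,\Delta_2)-\IF_{S^\pi,G^\pi}(Y_1,\Delta_1)\big\},
\qquad \sigma_\rat^\pi=4\sigma_\diff^\pi/(\mu_1+\mu_2)^2.
\]

\begin{theorem}\label{thm5}
If Assumption~\ref{ass:rmst} holds and $\sigma_\diff^\pi>0$ (equivalently, $\sigma_\rat^\pi>0$), then, given $(Y_{1i},\Delta_{1i},Y_{2i},\Delta_{2i})_{i\le n}$,
\[
\frac{\sqrt n(\widehat\mu_2^\pi-\widehat\mu_1^\pi)}{\widehat\sigma_\diff^\pi}\xrightarrow{d^*}\N(0,1),
\qquad
\frac{\sqrt n\log(\widehat\mu_2^\pi/\widehat\mu_1^\pi)}{\widehat\sigma_\rat^\pi}\xrightarrow{d^*}\N(0,1).
\]
\end{theorem}

The original proof takes $\sigma_\diff^\pi$ to be the limit variance of $\sqrt n(\widehat\mu_2^\pi-\widehat\mu_1^\pi)$. In general it is not; see Remark~\ref{rem:var}. The theorem nevertheless holds as stated. We determine the limit variance and show that it is positive whenever $\sigma_\diff^\pi$ is.

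\section{Discussion}\label{sec:disc}

The five theorems rest on one expansion, Lemma~\ref{lem:main}. Its proof needs no limit process, no derivative of a functional and no equicontinuity argument. Treating population, empirical and randomized laws in the same way brings two further savings. The Greenwood-type estimator becomes the empirical second moment of an estimated influence function, so that its consistency is immediate. Also, a randomized sample is unconditionally i.i.d., so that conditioning on the data is needed only for a sum of random signs.

The method relies on bounded marks and on a positive probability of being observed until $\tau$. Both are part of the setting of \citet{munko}. It does not reach integrals over the whole support of an event time, for which the finer arguments of \citet{stute} and \citet{akritas} were designed.

\appendix
\section{Proofs}

An \emph{observation} is a triple $X=(Z,D,V)$ consisting of a time $Z\in[0,\tau]$, an indicator $D\in\{0,1\}$ of being uncensored, and a mark $V\in[0,1\vee\tau]$. We require $D=1$ whenever $Z=\tau$. A law $Q$ of $X$ is \emph{admissible} if $p=Q(Z=\tau)>0$. In that case $y(t)=Q(Z\ge t)\ge p$ on $[0,\tau]$.

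We write $Q[g]=\int g\dd Q$, and $Q[g;\mathrm dt]$ for the measure $B\mapsto Q[g1\{Z\in B\}]$. Inside the brackets, a function of time without an argument is evaluated at $Z$. The empirical law of an i.i.d.\ sample $X_1,\dots,X_n$ from $Q$ is denoted by $Q_n$. It is admissible with probability $1-(1-p)^n\to1$, and we always work on this event.

The Dvoretzky--Kiefer--Wolfowitz inequality \citep{massart} states that the empirical distribution function $F_n$ of $n$ independent variables with any distribution function $F$ satisfies $P(\|F_n-F\|>\eta)\le2e^{-2n\eta^2}$ for all $\eta>0$. Hence $\E\|F_n-F\|\le2/\sqrt n$. It follows that, for a fixed bounded measurable $g$ and any random function $\widehat g$,
\begin{equation}\label{eq:dkw}
\sup_{\text{intervals }J}\big|Q_n[\widehat g\,1\{Z\in J\}]-Q[g\,1\{Z\in J\}]\big|\le\|\widehat g-g\|+O_P(n^{-1/2}).
\end{equation}
Indeed, by linearity and by taking limits and differences, it suffices to treat $\widehat g=g$ with values in $[0,1]$ and $J=[0,t]$, $t\le\tau$. Then $g1\{Z\le t\}=\int_0^11\{Z^{(s)}\le t\}\dd s$, where $Z^{(s)}=Z$ if $g>s$ and $Z^{(s)}=\tau+1$ otherwise. Apply the bound on the expectation to each $Z^{(s)}$.

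\subsection{Proof of Theorem~\ref{thm1}}

\begin{lem}\label{lem:w}
For admissible $Q$, exactly one bounded measurable function $w$ satisfies $w(0)=1$ and
\begin{equation}\label{eq:w}
Q[Dw1\{Z\ge t\}]=w(t)y(t),\qquad t\in[0,\tau].
\end{equation}
Moreover, $p\le w\le1/p$.
\end{lem}

\begin{proof}
Let $Ku(t)=Q[Du1\{Z\ge t\}]/y(t)$. Since $Q(Z<\tau\mid Z\ge t)\le1-p$, we have
\begin{equation}\label{eq:contr}
\|Ku-Ku'\|\le(1-p)\|u-u'\|\qquad\text{whenever }u(\tau)=u'(\tau).
\end{equation}
The measurable functions $u:[0,\tau]\to[p,1]$ with $u(\tau)=1$ form a complete metric space that $K$ maps into itself. So this space contains a fixed point $u$. By \eqref{eq:contr}, every bounded fixed point $u'$ equals $u'(\tau)u$. Thus $w=u/u(0)$.
\end{proof}

By \eqref{eq:w} at $t=0$, the weighted measure $Dw\dd Q$ is a probability measure. Its survival function, mean mark and conditional mean mark are
\[
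S(t)=Q[Dw1\{Z>t\}],\qquad \theta=\theta(Q)=Q[DwV],\qquad m(t)=\frac{Q[DwV1\{Z>t\}]}{S(t)}\quad(t<\tau).
\]
Note that $S_-=wy$, that $S\ge p^2$ on $[0,\tau)$, and that $m_-(0)=\theta$. We set $m(\tau)=m_-(\tau)$. Then $m$ is right-continuous and of bounded variation. The next lemma identifies these objects in the two basic cases.

\begin{lem}\label{lem:id}
(a) Let $(T,W)$ be independent of $C$, where $0\le T\le\tau$, $P(T=\tau)>0$ and $P(C\ge\tau)>0$. Suppose that $Z=T\wedge C$, $D=1\{T\le C\}$, and $V=W$ on $\{D=1\}$. Then $w(t)=1/P(C\ge t)$, and the weighted law of $(Z,V)$ is the law of $(T,W)$.

(b) For $Q_n$, the weight function is $\widehat S_-/\widehat y$ and the survival function is the Kaplan--Meier estimator $\widehat S$.
\end{lem}

\begin{proof}
(a) For the stated $w$, conditioning on $(T,W)$ gives $Q[Dw\,g(Z,V)]=\E\,g(T,W)$ for bounded $g$. In particular, both sides of \eqref{eq:w} equal $P(T\ge t)$.

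(b) By definition, $\widehat S$ drops by $Q_n[D1\{Z=s\}]\widehat S_-(s)/\widehat y(s)$ at time $s$, and $\widehat S(\tau)=0$. Summing the drops over $s\ge t$ gives \eqref{eq:w}. Summing them over $s>t$ identifies the survival function.
\end{proof}

For $x=(z,d,v)$, define
\[
k(x)=d\,\{v-m(z)\},\qquad a(x)=\frac{k(x)}{y(z)},\qquad r(z)=\int_{[0,z]}w\dd m,\qquad \varphi(x)=w(z)k(x)+r(z).
\]
All four functions are bounded.

\begin{lem}\label{lem:moments}
For admissible $Q$, we have $Q[\varphi]=0$ and
\begin{align}
\mathrm dm(t)&=-Q[a;\mathrm dt],\label{eq:dm}\\
Q[\varphi^2]&=Q[w^2k^2]-\sum_{t\le\tau}y(t)w(t)^2\,\Delta m(t)^2.\label{eq:var}
\end{align}
\end{lem}

\begin{proof}
The product rule $\mathrm d(mS)=S_-\dd m+m\dd S$ reads $-wQ[DV;\mathrm dt]=wy\dd m-mwQ[D;\mathrm dt]$, which is \eqref{eq:dm}. Hence $Q[wk;\mathrm dt]=-y\dd r$. By Fubini's theorem, $Q[r]=\int y\dd r=-Q[wk]$ and
\[
Q[r^2]=\int y\dd(r^2)=\int y\,(2r-\Delta r)\dd r=-2Q[wkr]-\sum_t y(t)\,\Delta r(t)^2 .
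\]
These are the two claims about $\varphi=wk+r$.
\end{proof}

In the following key lemma, a hat denotes the object that belongs to $Q_n$.

\begin{lem}\label{lem:main}
For an i.i.d.\ sample from any admissible $Q$,
\[
\theta(Q_n)-\theta(Q)=Q_n[\varphi]+O_P(n^{-1})\qquad\text{and}\qquad\|\widehat\varphi-\varphi\|=O_P(n^{-1/2}).
\]
\end{lem}

\begin{proof}
\emph{Step 1: rates.} The true weights leave the residual
\[
e(t)=Q_n[Dw1\{Z\ge t\}]-w(t)\widehat y(t)
\]
in the empirical version of \eqref{eq:w}. By \eqref{eq:dkw} and \eqref{eq:w}, $\|\widehat y-y\|$ and $\|e\|$ are $O_P(n^{-1/2})$. The fixed points from Lemma~\ref{lem:w} satisfy $\widehat K\widehat u=\widehat u$ and $\widehat Ku-u=u(0)e/\widehat y$. Thus \eqref{eq:contr} gives
\[
\|\widehat u-u\|\le(1-\widehat p)\|\widehat u-u\|+\|e\|/\widehat p,\qquad\text{that is,}\qquad\|\widehat u-u\|\le\|e\|/\widehat p^{\,2}.
\]
Since $\widehat p\to p>0$ in probability, $f=\widehat w-w$ has norm $O_P(n^{-1/2})$. By \eqref{eq:dkw}, this uniform rate passes to the numerator and denominator of $\widehat m$, and hence to $\widehat m$, $\widehat k$ and $\widehat a$. By \eqref{eq:dm} and \eqref{eq:dkw}, it then passes to $\widehat r(z)=-Q_n[\widehat w\widehat a1\{Z\le z\}]$ and to $\widehat\varphi$.

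\emph{Step 2: eliminating $f$.} Equation \eqref{eq:w} for $Q_n$ says that
\[
f(t)\widehat y(t)-Q_n[Df1\{Z\ge t\}]=e(t).
\]
Put $t=Z_i$, multiply by $a(X_i)$ and average over $i$. Exchanging the two sums gives
\[
Q_n\big[f\cdot(a\widehat y-DH)\big]=Q_n[ae],\qquad\text{where }H(t)=Q_n[a1\{Z\le t\}].
\]
By \eqref{eq:dkw} and \eqref{eq:dm}, $\|H-(\theta-m)\|=O_P(n^{-1/2})$. So $a\widehat y-DH$ is uniformly within $O_P(n^{-1/2})$ of $k-D(\theta-m)=D(V-\theta)$. Using $\|f\|=O_P(n^{-1/2})$ and $Q_n[D\widehat w]=1$, we obtain
\begin{equation}\label{eq:step2}
\theta(Q_n)-\theta=Q_n[(w+f)D(V-\theta)]=Q_n[wD(V-\theta)]+Q_n[ae]+O_P(n^{-1}).
\end{equation}

\emph{Step 3: replacing $Q_n[ae]$ by $Q[ae]$.} Let $\kappa(x,x')=a(x)\{d'w(z')-w(z)\}1\{z'\ge z\}$ and $\kappa_0(x,x')=\kappa(x,x')-Q[\kappa(\cdot,x')]$. Then
\[
Q_n[ae]-Q[ae]=n^{-2}\sum_{i,l}\kappa_0(X_i,X_l).
\]
The bounded kernel $\kappa_0$ has mean zero in its first argument by construction, and in its second by \eqref{eq:w}. In the second moment of the double sum, a term therefore vanishes if one of its four indices differs from the other three. At most $3n^2$ terms remain, so the displayed difference is $O_P(n^{-1})$. Finally, \eqref{eq:dm} gives
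\[
Q[ae]=-\int_{[0,\tau]}e\dd m=Q_n[wD(\theta-m)+r].
\]
Inserting this into \eqref{eq:step2} yields $Q_n[wk+r]+O_P(n^{-1})$.
\end{proof}

To prove Theorem~\ref{thm1}, let $Q$ be the law of $X=(Z,1\{\varepsilon\ne0\},v_\varepsilon)$, where $v_0=\frac12$. By Assumption~\ref{ass:rte}, Lemma~\ref{lem:id} applies with $(T,W,C)=(\check T,v_{\check\varepsilon},\check C)$. It shows that $\theta(Q)$ and $\theta(Q_n)$ are the $\theta$ and $\widehat\theta$ of Section~\ref{sec:rte}, that the two meanings of $S$ agree, and that $y\dd A_j=Q[1\{\varepsilon=j\};\mathrm dt]$. Lemma~\ref{lem:main} and the central limit theorem give $\sqrt n(\widehat\theta-\theta)\xrightarrow{d}\N(0,Q[\varphi^2])$.

It remains to recognize the variance. For $t<\tau$, the relation $S=S_-(1-\Delta A)$ gives $h_j=S_-(v_j-m)=wy(v_j-m)$. We may use this expression in \eqref{eq:sigma} at $t=\tau$ too. It shifts all $h_j(\tau)$ by one constant, and the symmetric matrix $(1\{j=l\}-\Delta A_l(\tau))\Delta A_j(\tau)$ has zero row sums because $\Delta A(\tau)=1$. Since $\sum_j(v_j-m)\Delta A_j=-\Delta m$ by \eqref{eq:dm}, equation \eqref{eq:var} now yields
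\begin{equation}\label{eq:green}
\sigma_\theta^2=\sum_j\int_{[0,\tau]}w^2(v_j-m)^2\,y\dd A_j-\sum_{t\le\tau}y(t)w(t)^2\,\Delta m(t)^2=Q[\varphi^2].
\end{equation}
\hfill\qed

\subsection{Proof of Theorem~\ref{thm2}}

The derivation of \eqref{eq:green} is valid for every admissible law of $(Z,\varepsilon)$, with $A_j$ given by $y\dd A_j=Q[1\{\varepsilon=j\};\mathrm dt]$. Applied to $Q_n$, it shows that $\widehat\sigma_\theta^2=Q_n[\widehat\varphi^2]$. By Lemma~\ref{lem:main} and the law of large numbers, $\widehat\sigma_\theta^2\to Q[\varphi^2]=\sigma_\theta^2$ in probability. Slutsky's lemma finishes the proof.\hfill\qed

\subsection{Proof of Theorem~\ref{thm3}}

We linearize at the randomized law and studentize, a strategy familiar from \citet{janssen} and \citet{cr}. The only conditional argument required is the following standard one.

\begin{lem}\label{lem:sign}
Let the data $O_1,O_2,\dots$ be i.i.d., and let $g$ be bounded with $s^2=\E\,g(O_1)^2>0$. Suppose that $L_n=n^{-1/2}\sum_i\xi_ig(O_i)+o_P(1)$ and $s_n=s+o_P(1)$ under the joint law of data and signs. Then $L_n/s_n\xrightarrow{d^*}\N(0,1)$.
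\end{lem}

\begin{proof}
Given the data, $N_n=(s\sqrt n)^{-1}\sum_i\xi_ig(O_i)$ has characteristic function
\[
\prod_{i=1}^n\cos\frac{t\,g(O_i)}{s\sqrt n}=\exp\Big\{-\frac{t^2}{2ns^2}\sum_{i=1}^ng(O_i)^2+O(n^{-1})\Big\}.
\]
Almost surely, this tends to $e^{-t^2/2}$ for all $t$. By L\'evy's continuity theorem and the continuity of $\Phi$, we get $N_n\xrightarrow{d^*}\N(0,1)$. For any $\eta>0$, replacing $N_n$ by $L_n/s_n$ increases the uniform distance from $\Phi$ by at most $\eta+P(|L_n/s_n-N_n|>\eta\mid\text{data})$. The last term has expectation tending to zero, because $L_n/s_n-N_n=o_P(1)$.
\end{proof}

The randomized observations $(Z_i,D_i,\frac12+\xi_i(V_i-\frac12))$ are unconditionally i.i.d.\ with an admissible law $\widetilde Q$. The law of $(Z,D)$ is unchanged, and so is $w$. By symmetry, $\theta(\widetilde Q)=\frac12$ and $m\equiv\frac12$ for this law. Hence its function $\varphi$ is $d\,w(z)(v-\frac12)$. Lemma~\ref{lem:main}, equation \eqref{eq:green} and the proof of Theorem~\ref{thm2}, all applied to $\widetilde Q$, give
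\[
\sqrt n\big(\widetilde{\widehat\theta}-\tfrac12\big)=\frac1{\sqrt n}\sum_{i=1}^n\xi_iD_iw(Z_i)(V_i-\tfrac12)+o_P(1),
\qquad
\widetilde{\widehat\sigma}{}_\theta^2\xrightarrow{P}\widetilde\sigma_\theta^2=Q[Dw^2(V-\tfrac12)^2].
\]
Now apply Lemma~\ref{lem:sign} with $O_i=(Z_i,\varepsilon_i)$.\hfill\qed

\begin{remark}\label{rem:pos}
The last display shows that $\widetilde\sigma_\theta^2>0$ if and only if $P(\check\varepsilon\ne3)>0$. For the original law, Lemma~\ref{lem:id}(a) gives $\E\{\varphi(X)\mid\check T,\check\varepsilon\}=v_{\check\varepsilon}-m(\check T)+\int_{[0,\check T]}\mathrm dm=v_{\check\varepsilon}-\theta$. Thus $\sigma_\theta^2\ge\Var(v_{\check\varepsilon})$. As a constant mark gives $\varphi(X)=0$ almost surely, $\sigma_\theta^2>0$ holds if and only if $\check\varepsilon$ is not almost surely constant. These criteria include the sufficient conditions listed in Assumptions~2 and~3 of \citet{munko}.
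\end{remark}

\subsection{Proof of Theorem~\ref{thm4}}

Consider first any admissible law with $V=Z$. Then $\theta(Q)=\int_0^\tau S(u)\dd u>0$, $m(\tau)=\tau$, and $m(t)-t=\int_t^\tau S(u)\dd u/S(t)$ for $t<\tau$. Put $\mathrm dA=Q[D;\mathrm dt]/y=-\mathrm dS/S_-$. By \eqref{eq:dm},
\begin{equation}\label{eq:phirmst}
\varphi(z,d,z)=r(z)-d\,b(z),\qquad\mathrm dr=b\dd A,\qquad\text{where }b(t)=w(t)\{m(t)-t\}.
\end{equation}
Thus $-\varphi$ is the function in \eqref{eq:IF}, with $w$ in place of $1/G_-$.

Let $Q_j$ be the law of $X_j=(Y_j\wedge\tau,\ 1\{T_j\wedge\tau\le C_j\},\ Y_j\wedge\tau)$, and let $\varphi_j$ belong to $Q_j$. This truncation changes no Kaplan--Meier estimator on $[0,\tau)$. By Assumption~\ref{ass:rmst} and Lemma~\ref{lem:id}, $Q_j$ has mean mark $\mu_j$ and weight function $1/G_{j-}$. Its empirical version has mean mark $\widehat\mu_j$ and weight function $1/\widehat G_{j-}$. Hence $\varphi_j(X_j)=-I_j$, and $-\widehat\varphi_j$ is the plug-in function used in the variance estimators. Lemma~\ref{lem:main} and a Taylor expansion of the logarithm give
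\begin{equation}\label{eq:mu}
\widehat\mu_j-\mu_j=\frac1n\sum_{i=1}^n\varphi_j(X_{ji})+O_P(n^{-1}),\qquad
\log\frac{\widehat\mu_j}{\mu_j}=\frac1n\sum_{i=1}^n\frac{\varphi_j(X_{ji})}{\mu_j}+O_P(n^{-1}).
\end{equation}
Subtract the case $j=1$ from the case $j=2$ and apply the central limit theorem to the i.i.d.\ pairs. The limit variances are $\sigma_\diff^2$ and $\sigma_\rat^2$. Their estimators are consistent by the law of large numbers, since $\|\widehat\varphi_j-\varphi_j\|$ and $\widehat\mu_j-\mu_j$ are $o_P(1)$. Slutsky's lemma gives both assertions.\hfill\qed

\subsection{Proof of Theorem~\ref{thm5}}

The permuted pairs $(X_{1i}^\pi,X_{2i}^\pi)$ are unconditionally i.i.d., and both components have the admissible law $Q=(Q_1+Q_2)/2$. From now on, $\varphi,w,y,S,A,b,r$ belong to this $Q$. Put
\[
g_i=\varphi(X_{2i})-\varphi(X_{1i}),\qquad s^2=\E\,g_1^2.
\]
Then $\varphi(X_{2i}^\pi)-\varphi(X_{1i}^\pi)=\xi_ig_i$, which has variance $s^2$. The expansions \eqref{eq:mu} and the convergence of the empirical variances required only Lemma~\ref{lem:main}, so they hold for the permuted pairs. The common centering $\theta(Q)$ cancels, and we obtain
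\[
\sqrt n(\widehat\mu_2^\pi-\widehat\mu_1^\pi)=\frac1{\sqrt n}\sum_{i=1}^n\xi_ig_i+o_P(1),\qquad\widehat\sigma_\diff^\pi\xrightarrow{P}s.
\]
The same holds for $\sqrt n\log(\widehat\mu_2^\pi/\widehat\mu_1^\pi)$ and $\widehat\sigma_\rat^\pi$, with $g_i$ and $s$ divided by $\theta(Q)>0$. If $s>0$, Lemma~\ref{lem:sign} gives both assertions. The next lemma therefore completes the proof.

\begin{lem}\label{lem:pos}
Under Assumption~\ref{ass:rmst}, $s=0$ implies $\sigma_\diff^\pi=0$.
\end{lem}

\begin{proof}
Suppose that $\varphi(X_1)=\varphi(X_2)$ almost surely. In \eqref{eq:phirmst}, we have $b>0$ on $[0,\tau)$ and $b(\tau)=0$, and $r$ is nondecreasing. So $\varphi(X_j)\le r(C_j\wedge\tau)$, with equality when $T_j\ge\tau$. The latter event has positive probability and is independent of $(C_1,C_2)$. Given $(C_1,C_2)$, the essential supremum of $\varphi(X_j)$ is therefore $r(C_j\wedge\tau)$. Hence $r(C_1\wedge\tau)=r(C_2\wedge\tau)$ almost surely, and
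\[
\int_{[0,\tau]}|G_{1-}-G_{2-}|\dd r\le\E\int_{[0,\tau]}\big|1\{C_1\ge t\}-1\{C_2\ge t\}\big|\dd r(t)=\E\,\big|r(C_1\wedge\tau)-r(C_2\wedge\tau)\big|=0.
\]
On $[0,\tau)$, the three measures $\mathrm dr$, $Q[D;\mathrm dt]=-\frac12(G_{1-}\dd S_1+G_{2-}\dd S_2)$ and $\nu=-\mathrm dS^\pi$ have the same null sets. Thus $G_{1-}=G_{2-}=G^\pi_-$ and $y=G^\pi_-S^\pi_-$ hold $\nu$-almost everywhere on $[0,\tau)$.

Put $w^\circ=S^\pi_-/y$. It follows that $w^\circ Q[D;\mathrm dt]$ equals $\nu$ on $[0,\tau)$, and its mass at $\tau$ is $S_-^\pi(\tau)$. So $w^\circ$ solves \eqref{eq:w}, and $w=w^\circ$ by Lemma~\ref{lem:w}. On $[0,\tau)$, we conclude that $S=S^\pi$, and that $w=1/G^\pi_-$ holds $\nu$-almost everywhere. Comparing \eqref{eq:phirmst} with \eqref{eq:IF} gives $\IF_{S^\pi,G^\pi}(Y_j,\Delta_j)=-\varphi(X_j)$ almost surely for $j=1,2$. Hence $\sigma_\diff^\pi=0$.
\end{proof}

\begin{remark}\label{rem:var}
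The limit variance $s^2$ can differ from $\sigma_\diff^\pi$. Without censoring, for instance, $g_1=(T_{21}\wedge\tau)-(T_{11}\wedge\tau)$ and $\sigma_\diff^\pi=\Var(g_1)$, so that $s^2=\sigma_\diff^\pi+(\mu_2-\mu_1)^2$. Lemma~\ref{lem:pos} serves only to retain the hypothesis of Theorem~\ref{thm5} in its original form. The conclusion holds whenever $s>0$.
\end{remark}

\end{document}
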